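# A short proof of the risk bounds for augmented outcome-weighted learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmented outcome-weighted learning (AOL) estimates a dynamic treatment regimen by a sequence of weighted support vector machines. Its main guarantee, due to Liu et al, is a risk bound with the same approximation term as outcome-weighted learning (OWL) and a smaller stochastic term. We give a short proof for bounded rewards, bounded kernels, and known randomization probabilities bounded away from zero. The bound is explicit and holds for any number of stages. Apart from an $n^{-1/2}$ term and the average error of the fitted weights, its stochastic part is proportional to a second moment that the population regressions of AOL minimize. The proof needs no entropy estimate or localization. For Gaussian kernels under a geometric noise condition with exponent $q$, we deduce the rate $n^{-q/(2q+1)}$ plus the error of the weights. If all stages share one sample and the weights are not assumed to converge, our rate bound also contains logarithmic factors and an observable fraction of near ties.

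**Keywords:** augmentation; dynamic treatment regimen; hinge loss; outcome-weighted learning; risk bound; SMARTs

## 1 | INTRODUCTION

Care for a chronic illness involves repeated decisions, each informed by how the patient has responded so far. A dynamic treatment regimen (DTR) specifies these decisions, and a sequential multiple assignment randomized trial (SMART) supplies data for learning one.[1] Outcome-weighted learning (OWL) treats this task as weighted classification, either at one stage[2] or backward over several.[3] Liu et al[4,5] introduced AOL, which centers the outcomes and imputes future rewards for patients who depart from the later rules.

Their main result, Theorem A.2, says that augmentation preserves the approximation bias in the risk bound of OWL and reduces its stochastic error, even if the regression models are wrong. Theorem A.1 is the single-stage case, and Theorem A.3 gives a convergence rate. We work from the account of these theorems in Section 2.6 of their paper. The supplement containing the formal statements was not available to us, so the precise formulations below are ours.

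The original rates for OWL[2,3] rest on the theory of Steinwart and Scovel,[6] which combines Talagrand's inequality, local Rademacher averages, and covering numbers. Zhou and Kosorok[7] proved calibration and universal consistency for a related single-stage method. The closest short argument we know is that of Wang,[8] following Bach.[9] It treats single-stage OWL with any convex Lipschitz loss by strong convexity and localization. For the hinge loss with penalty $\lambda\|f\|^2$ and weights bounded by $B$, it gives an expected estimation error of at most $12B^2/(n\lambda)$. The order $1/(n\lambda)$ is also familiar from general work on regularization.[10,11] For AOL, one needs the second moment of the weights in place of $B^2$, and the weights must be allowed to depend on the whole sample.

In this paper, we obtain both from three observations. First, the weighted hinge loss is linear in the decision function once that function is clipped to $[-1,1]$. This handles calibration and fitted weights together. Second, if the penalty stays inside the empirical supremum, that supremum can be bounded by completing a square. Third, the second moment of the augmented residual splits exactly into least squares criteria, which AOL minimizes.

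The ingredients have precedents. Clipping and the hinge calibration inequality are standard.[12,13] The contraction step is that of Meir and Zhang,[14] and a negative quadratic inside a supremum is the idea behind offset Rademacher complexity.[15] The decomposition over stages follows Murphy,[16] and the second-moment calculation is of a kind familiar in missing data theory.[17,18] Our contribution is to combine them into a short proof for AOL. The only concentration result we quote is the bounded differences inequality.[19]

Section 2 states the results for one stage, for several stages, and for Gaussian kernels. Section 3 discusses their scope. The proofs are in the Appendix, where Sections A.1 and A.2 contain the whole proof of the main theorem.

## 2 | METHODOLOGIES AND THEORETICAL RESULTS

### 2.1 | Dynamic treatment regimens and signed weights

We observe $n$ independent, identically distributed trajectories $(X_k,A_k,R_k)_{k\le K}$, with treatments $A_k\in\{-1,1\}$ and bounded rewards $R_k$. The history is $H_k=(X_1,A_1,R_1,\dots,A_{k-1},R_{k-1},X_k)$. The randomization probabilities $\pi_k(a,h)$ are known and at least $c>0$, and we write $\pi_k=\pi_k(A_k,H_k)$. The value $\mathcal V(d)$ is the expected total reward under the regimen $d=(d_1,\dots,d_K)$.

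Starting from $V_{K+1}=0$, define
$$Q_k(h,a)=E\{R_k+V_{k+1}(H_{k+1})\mid H_k=h,A_k=a\},\qquad V_k=\max_aQ_k(\cdot,a).$$
The contrast is $\Delta_k=Q_k(\cdot,1)-Q_k(\cdot,-1)$. The rules $\mathcal D_k^*=\operatorname{sign}\Delta_k$ are optimal, where $\operatorname{sign}0=1$. The regret of a stage $k$ rule is
$$r_k(d_k)=E\{|\Delta_k|\,I(d_k\ne\mathcal D_k^*)\}.$$
We write $P_n$ for the sample average. In population quantities, fitted functions are held fixed.

Both AOL and OWL can be described by signed weights $\widehat W_i$, whose absolute values are the case weights and whose signs are the class labels. Suppressing the stage index, they compute
$$\hat f=\arg\min_{f\in\mathcal H}\ P_n\,\ell\{\widehat W,f(H)\}+\lambda\|f\|^2,\qquad \widehat{\mathcal D}=\operatorname{sign}\hat f.\tag{1}$$
Here $\mathcal H$ is a separable reproducing kernel Hilbert space whose kernel is scaled so that $\kappa(h,h)\le1$, and
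$$\ell(w,u)=|w|\{1-\operatorname{sign}(w)u\}_+-|w|.$$
Subtracting $|w|$ does not affect the minimizer. Let $\bar u=\max\{-1,\min(u,1)\}$. Checking the cases $|u|\le1$ and $|u|>1$ gives
$$\ell(w,u)=\max(-wu,-|w|)=-w\bar u+\{w(\bar u-u)\}_+.\tag{2}$$

### 2.2 | The risk bound with $K=1$ stage

Let $(H_i,W_i)$ be independent copies of $(H,W)$, where $|W|\le B$. Put
$$\Delta=E(W\mid H),\qquad L(f)=E(|\Delta|-\Delta\bar f).$$
The integrand of $L$ is nonnegative, and it is at least $|\Delta|$ where $f$ and $\Delta$ have different signs. Hence
$$E\{|\Delta|\,I(\operatorname{sign}f\ne\operatorname{sign}\Delta)\}\le L(f).\tag{3}$$

**Theorem 1.** *Let $\hat f$ solve (1), where the $\widehat W_i$ may depend on the data in any way. Fix $g\in\mathcal H$ and $\tau>0$, and put*
$$a=L(g)+E\{W(\bar g-g)\}_++\lambda\|g\|^2,\qquad G=1+\max(1,\|g\|_\infty).$$
*With probability at least $1-e^{-\tau}$,*
$$L(\hat f)\le a+\frac{EW^2}{n\lambda}+G\Big\{B\sqrt{2\tau/n}+P_n|\widehat W-W|\Big\}.$$
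*The inequality also holds in expectation, without the term containing $B$.*

For single-stage AOL, take $W=A_1\{R_1-s(H_1)\}/\pi_1$. Since $E(A_1/\pi_1\mid H_1)=0$, we have $\Delta=\Delta_1$ for every $s$. By (3), Theorem 1 therefore bounds the value loss. By (2), $a$ is the usual approximation term, namely the penalized excess hinge risk of $g$. The comparison with OWL is the case $K=1$ of the next theorem.

### 2.3 | Generalization to several stages

A *working model* $\theta=(d,s,m)$ consists of a regimen $d$ and bounded functions $s_k(H_k)$ and $m_{kj}(H_j)$, $j>k$. None of them need be correct. For a given stage $k$, put
$$Y=\sum_{j>k}R_j,\qquad \rho_j=\prod_{l=k+1}^{j}\frac{I\{A_l=d_l(H_l)\}}{\pi_l},\qquad \delta_j=\rho_j-\rho_{j-1},$$
with $\rho_k=1$. The augmented residual, its signed weight, and its second moment are
$$\widetilde R_k=R_k+\rho_KY-\sum_{j>k}\delta_jm_{kj}-s_k,\qquad W_k(\theta)=\frac{A_k\widetilde R_k}{\pi_k},\qquad v_k(\theta)=E\widetilde R_k^2 .$$

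AOL uses $\widehat W_k=W_k(\widehat{\mathcal D},\hat s,\hat m)$. It obtains $\hat m_{kj}$ by linear regression of $Y$ on $(1,H_j)$ with weights
$$\rho_K\,\frac{1-\pi_j}{\pi_{k+1}\cdots\pi_j}=\rho_K\delta_j.$$
It then obtains $\hat s_k$ by minimizing $P_n\widetilde R_k^2$ over affine functions of $H_k$.

OWL with an outcome shift $\mu$ uses $\widetilde R_k=\rho_K(R_k+Y+\mu)$. Since $\sum_{j>k}\delta_j=\rho_K-1$, this is the working model
$$s_k=-\mu,\qquad m_{kj}=-R_k-\mu.\tag{4}$$
These functions are affine, because $R_k$ is a coordinate of $H_j$.

Fix comparison functions $g_k\in\mathcal H_k$, and let $B$ bound the weights $W_k(\theta)$ under consideration. Put $L_k(f)=E(|\Delta_k|-\Delta_k\bar f)$, $G_k=1+\max(1,\|g_k\|_\infty)$, and
$$a_k=L_k(g_k)+E\{W_k(\theta)(\bar g_k-g_k)\}_++\lambda_k\|g_k\|^2,$$
$$\varepsilon_k=a_k+\frac{v_k(\theta)}{c^2n\lambda_k}+G_k\Big\{B\sqrt{2\tau/n}+P_n|\widehat W_k-W_k(\theta)|\Big\}.$$

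**Theorem 2 (main theorem).** *Fix a working model $\theta$ and $\tau>0$. Let each $\hat f_k$ solve (1) with arbitrary data-dependent weights $\widehat W_k$.*

*(a) Risk bound. For each $k$, with probability at least $1-e^{-\tau}$,*
$$r_k(\widehat{\mathcal D}_k)\le L_k(\hat f_k)\le\varepsilon_k+2\sum_{j>k}c^{k-j}r_j(d_j).\tag{5}$$
*If $d=\mathcal D^*$, then with probability at least $1-Ke^{-\tau}$,*
$$\mathcal V(\mathcal D^*)-\mathcal V(\widehat{\mathcal D})\le\sum_{k=1}^Kc^{1-k}\varepsilon_k.\tag{6}$$

*(b) Common approximation bias. For every working model, including OWL,*
$$a_k\le L_k(g_k)+B\,E(|g_k|-1)_++\lambda_k\|g_k\|^2,$$
*with equality if $|g_k|\le1$. If $d=\mathcal D^*$, every minimizer $f$ of $E\ell\{W_k(\theta),f(H_k)\}$ over measurable functions has $r_k(\operatorname{sign}f)=0$, whatever $s$ and $m$ are.*

*(c) Smaller stochastic term. We have*
$$v_k(\theta)=E\{\rho_K(R_k+Y-s_k)^2\}+\sum_{j>k}E\{\rho_K\delta_j(Y-m_{kj})^2\}.\tag{7}$$
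*For each $d$, the population versions of the AOL regressions jointly minimize $v_k$ over affine $s_k$ and $m_{kj}$. Thus $v_k^{\rm AOL}\le v_k^{\rm OWL}$ for every shift $\mu$, strictly unless (4) is itself a minimizer.*

*Remark 1.* Suppose that the later rules are fixed and the population regression Gram matrices are nonsingular. The fitted coefficients are then smooth functions of bounded sample averages. Hence $P_n|\widehat W_k-W_k(\theta)|=O_p(n^{-1/2})$ at the population fit $\theta$. If $n\lambda_k^2\to0$, $G_k$ stays bounded, and $v_k>0$, the term compared in (c) is the leading stochastic term.

### 2.4 | Convergence rates

We use the geometric noise condition of Steinwart and Scovel.[6]

**Condition G.** Each $H_k$ lies in a bounded set $\mathcal X_k\subset\mathbb R^{p_k}$. Let $b_k(h)$ be the distance from $h$ to $\{h'\in\mathcal X_k:\Delta_k(h)\Delta_k(h')\le0\}$. For some $q_k\in(0,\infty)$ and a constant $C_0$,
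$$E\big[|\Delta_k|\exp\{-b_k(H_k)^2/t\}\big]\le C_0t^{q_kp_k/2},\qquad t>0.$$
The kernel is $\exp(-\sigma_k^2|h-h'|^2)$, where $\sigma_k=\lambda_k^{-1/\{(q_k+1)p_k\}}$ and $0<\lambda_k\le1$.

To describe the fitted regressions, fix a list $\mathcal M$ of at most $n^{C_0}$ choices of $(s,m)$, all bounded by $C_0$. Put
$$\zeta=\min_{(s,m)\in\mathcal M}\sum_kP_n\Big(|\hat s_k-s_k|+\sum_{j>k}|\hat m_{kj}-m_{kj}|\Big).$$
If the fits converge uniformly at rate $n^{-\beta}$ to bounded limits, a one-point list gives $\zeta=O_p(n^{-\beta})$. If they are affine with bounded coefficients, a grid gives $\zeta=O(1/n)$, whether or not they converge.

**Theorem 3.** *Assume Condition G. Let $n\ge3$, $\tau\ge1$, and*
$$\omega=\sum_{k=1}^K\Big\{\lambda_k^{q_k/(q_k+1)}+\frac{\tau}{n\lambda_k}\Big\}.$$
*Each bound below holds with probability at least $1-Ke^{-\tau}$, with $C$ independent of $n$, $\tau$, and the $\lambda_k$.*

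*(a) For any fixed working model with $d=\mathcal D^*$,*
$$\mathcal V(\mathcal D^*)-\mathcal V(\widehat{\mathcal D})\le C\Big\{\omega+\sum_kP_n|\widehat W_k-W_k(\theta)|\Big\}.$$

*(b) If each stage of AOL is fitted on its own independent sample of size $n$, the value loss is at most $C(\omega+\zeta)$. Here each average in $\zeta$ uses the sample for its stage.*

*(c) Suppose that all stages of AOL use one sample. Fix $\alpha\ge2$, put $\eta=n^{-\alpha}$, and let $T_k=P_nI(|\hat f_k|\le\eta)$. The value loss is at most*
$$C\Big[\omega+\zeta+\sum_{k\ge2}\Big\{\frac{(\log n)^{p_k+1}}{n\lambda_k}+T_k\Big\}\Big].$$
*The same holds if AOL uses the rules $\operatorname{sign}(\hat f_k-t_k)$, with data-dependent $t_k\in\{0,3\eta,\dots,3n\eta\}$ and $T_k=P_nI(|\hat f_k-t_k|\le\eta)$.*

The choice $\lambda_k=n^{-(q_k+1)/(2q_k+1)}$ satisfies $n\lambda_k^2\to0$, as in Remark 1. If the weight errors in (a) are $O_p(n^{-\beta_k})$, it gives
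$$\mathcal V(\mathcal D^*)-\mathcal V(\widehat{\mathcal D})=O_p\Big[\sum_k\big\{n^{-q_k/(2q_k+1)}+n^{-\beta_k}\big\}\Big].$$
The rate in Theorem 3.4 of the preprint of Liu et al[5] likewise depends on the noise exponents and the accuracy of the weights. Treating $H_k$ as the baseline gives all our bounds for the value from stage $k$ onward.

*Remark 2.* The $n+1$ intervals $[t-\eta,t+\eta]$ in (c) are disjoint, so one of them contains no fitted value. Moving the threshold by at most $3n^{1-\alpha}$ therefore makes $T_k=0$. At threshold zero, the $T_k$ can be omitted if $|\Delta_k|$ is bounded away from zero for $k\ge2$. The probability is then at least $1-2Ke^{-\tau}$ (Section A.3).

## 3 | DISCUSSION

The main theorem follows from one inequality for a weighted support vector machine and two identities for the weights. Identity (7) also explains the regression weights of AOL: they are the coefficients with which the imputation errors enter the risk bound. The comparison with OWL is between upper bounds, and it does not order the actual values of the two estimators in every trial.

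The weight error in (6) cannot be omitted when the stages share a sample. To see this, take $K=2$, equal randomization, no baseline covariate, and $X_2$ uniform on $[0,1]$. Let $R_1=-A_1/4$ and $R_2=\xi I(A_1=1)$, where $\xi$ is an independent random sign. Then $\Delta_2=0$ and $\Delta_1=-1/2$. Use the population regressions $s=m=0$, with $\lambda_1=n^{-1/2}$ and $\lambda_2=2$. Let $\sigma_2$ grow so fast that all off-diagonal Gaussian kernel entries are below $1/n$ with probability tending to one.

The function $P_n\{W_2\kappa(H_2,\cdot)\}/4$ is bounded by $1/2$ and is stationary for (1), so it equals $\hat f_2$. On the event just described, its sign is $A_2\xi$ at every subject with $A_1=1$. Hence $\widehat W_1=-1/2+4I(A_1=\xi=1)$, whose average tends to $+1/2$. The first treatment is therefore wrong with probability tending to one. Yet with $g_1=-1$ and $g_2=0$, every term of (6) other than the weight error tends to zero.

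This example does not use the bandwidth of Condition G, and one case remains unproved here. For the unmodified one-sample algorithm with $K\ge2$, we have not shown that $T_k$ can be deleted from Theorem 3(c) under Condition G alone. If Theorem A.3 of Liu et al is read as covering that case with no assumption on the fitted later rules, we recover it only with the extra terms in (c), or with one of the provisions of Remark 2. Theorems 1 and 2 are unaffected.

## APPENDIX | PROOFS

We use the bounded differences inequality[19] in the following form. If $S$ is a function of $n$ independent variables, and changing any one of them changes $S$ by at most $M$, then
$$P\big(S>ES+M\sqrt{n\tau/2}\big)\le e^{-\tau}.$$

### A.1 | Proof of Theorem 1

Define
$$\psi_f(w,h)=w\bar f(h)+\ell\{w,g(h)\},\qquad S=\sup_{f\in\mathcal H}\big\{(P_n-E)\psi_f(W,H)-\lambda\|f\|^2\big\}.$$
By (2), $\psi_f$ is $G$-Lipschitz in $w$ and vanishes at $w=0$. Compare $\hat f$ with $g$ in (1), and use $\ell(w,u)\ge-w\bar u$:
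$$\lambda\|\hat f\|^2-\lambda\|g\|^2\le P_n\psi_{\hat f}(\widehat W,H)\le P_n\psi_{\hat f}(W,H)+G\,P_n|\widehat W-W|.$$
Also by (2), $E\psi_f(W,H)=a-\lambda\|g\|^2-L(f)$ for every $f$. Therefore
$$L(\hat f)\le a+S+G\,P_n|\widehat W-W|.$$
Changing one observation changes $S$ by at most $2GB/n$. Thus $S\le ES+GB\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$. It remains to show that $ES\le EW^2/(n\lambda)$.

The term $(P_n-E)\ell(W,g)$ does not involve $f$ and has mean zero, so it drops out of $ES$. Take an independent copy $(H_i',W_i')$ of the sample and independent random signs $\xi_i$. Jensen's inequality and exchangeability give
$$\begin{aligned}ES&\le E\sup_f\Big[\frac1n\sum_i\xi_i\{W_i\bar f(H_i)-W_i'\bar f(H_i')\}-\lambda\|f\|^2\Big]\\&\le E\sup_f\Big\{\frac2n\sum_i\xi_iW_i\bar f(H_i)-\lambda\|f\|^2\Big\},\end{aligned}$$
where the second step assigns half of the penalty to each sample.

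Now remove the bars, one index at a time. Condition on everything except $\xi_i$, and collect the other terms in $U(f)$. The average of the supremum over $\xi_i$ equals
$$\frac12\sup_{f,f'}\Big\{U(f)+U(f')+\frac{2|W_i|}{n}\,|\bar f(H_i)-\bar f'(H_i)|\Big\}.$$
The same formula holds without these two bars. Removing them cannot decrease it, because clipping is 1-Lipschitz.

Finally, put $Z=n^{-1}\sum_i\xi_iW_i\kappa(H_i,\cdot)$. The reproducing property and completion of a square give
$$ES\le E\sup_f\{2\langle f,Z\rangle-\lambda\|f\|^2\}=\frac{E\|Z\|^2}{\lambda}=\frac{E\{W^2\kappa(H,H)\}}{n\lambda}\le\frac{EW^2}{n\lambda}.\qquad\square$$

### A.2 | Proof of Theorem 2

We use throughout that $\delta_j$ is a function of $(H_j,A_j)$, and that
$$E(\delta_j\mid H_j)=0,\qquad \rho_K=1+\sum_{j>k}\delta_j.\tag{8}$$

*Part (a).* Put
$$\Gamma_j=V_j(H_j)-Q_j\{H_j,d_j(H_j)\}=|\Delta_j|\,I(d_j\ne\mathcal D_j^*).$$
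Along a trajectory that follows $d$ after stage $k$, the conditional mean of $V_j-R_j-V_{j+1}$ given $H_j$ is $\Gamma_j$. The likelihood ratio of that history with respect to the trial is $\rho_{j-1}$. Summing over $j>k$ gives
$$Q_k(H_k,A_k)-E(R_k+\rho_KY\mid H_k,A_k)=\sum_{j>k}E(\rho_{j-1}\Gamma_j\mid H_k,A_k).\tag{9}$$
The same sum, started before stage 1, shows that every regimen satisfies
$$\mathcal V(\mathcal D^*)-\mathcal V(d)\le\sum_jc^{1-j}r_j(d_j).\tag{10}$$

Multiply (9) by $A_k/\pi_k$ and condition on $H_k$. The left side becomes $\Delta_k-E(W_k\mid H_k)$, since the $m_{kj}$ contribute zero by (8), and $s_k$ contributes zero because $E(A_k/\pi_k\mid H_k)=0$. As $\rho_{j-1}/\pi_k\le c^{k-j}$,
$$E|\Delta_k-E(W_k\mid H_k)|\le\sum_{j>k}c^{k-j}r_j(d_j).\tag{11}$$

Apply Theorem 1 to $W_k$, noting that $EW_k^2\le v_k/c^2$. Its conclusion involves $\Delta$ only through $L(f)-L(g)=E\{\Delta(\bar g-\bar f)\}$ at $f=\hat f_k$. Replacing $\Delta$ by $\Delta_k$ therefore costs at most twice the right side of (11). Together with (3), this proves (5). If $d=\mathcal D^*$, the sum in (5) vanishes. A union bound and (10), applied to $\widehat{\mathcal D}$, then give (6).

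*Part (b).* The first claim follows from $|\bar g_k-g_k|=(|g_k|-1)_+$. If $d=\mathcal D^*$, then (2), (3), and (11) give
$$E\ell(W_k,f)+E|\Delta_k|\ge L_k(f)\ge r_k(\operatorname{sign}f)\ge0.$$
The left side is zero at $f=\mathcal D_k^*$, so it is zero at every minimizer.

*Part (c).* Put $U=R_k+Y-s_k$ and $u_j=R_k+m_{kj}-s_k$, so that $u_j$ is a function of $H_j$. By (8),
$$\widetilde R_k=\rho_KU-\sum_{j>k}\delta_ju_j.$$
Again by (8), the variables $\delta_ju_j$ are orthogonal, $E(\delta_j^2u_j^2)=E(\rho_K\delta_ju_j^2)$, and $\rho_K^2=\rho_K+\sum_j\rho_K\delta_j$. Expanding the square gives
$$E\widetilde R_k^2=E(\rho_KU^2)+\sum_{j>k}E\{\rho_K\delta_j(U^2-2Uu_j+u_j^2)\},$$
which is (7).

Each $m_{kj}$ occurs in just one term of (7), and that term is its population weighted least squares criterion. Given these functions, the regression for $s_k$ minimizes $v_k$ by definition. The regressions thus give a joint minimizer, and (4) is one of the competitors. $\square$

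### A.3 | Proof of Theorem 3

*The comparison function.* We use the Gaussian smoothing idea of Steinwart and Scovel,[6] and suppress $k$. For each $h\in\mathcal X$ with $\Delta(h)\ne0$, set $e=\operatorname{sign}\Delta(h)$ on the open ball with center $h$ and radius $\min\{b(h),1\}/2$. Set $e=0$ elsewhere. Balls of opposite signs are disjoint by the definition of $b$. Thus $e$ is well defined and measurable, with bounded support.

Let $g(h)=Ee\{h+N/(2\sigma)\}$, where $N$ is standard normal in $\mathbb R^p$. Then $|g|\le1$. Let $\Phi_h$ be the function $z\mapsto\exp(-2\sigma^2|h-z|^2)$, normalized in $L^2(\mathbb R^p)$. Gaussian integration gives
$$\langle\Phi_h,\Phi_{h'}\rangle=\kappa(h,h'),\qquad g(h)=\langle\Phi_h,C_p\sigma^{p/2}e\rangle,$$
where $C_p$ depends only on $p$. Hence $g\in\mathcal H$ and $\|g\|^2\le C\sigma^p$. Where $\Delta(h)\ne0$,
$$1-\mathcal D^*(h)g(h)\le2P[\,|N|\ge\sigma\min\{b(h),1\}]\le C\big[\exp\{-\sigma^2b(h)^2/4\}+\exp(-\sigma^2/4)\big].$$
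Condition G with $t=4/\sigma^2$ now gives $L_k(g_k)\le C\sigma^{-qp}$. For every working model, it follows that $G_k=2$ and
$$a_k\le C(\sigma^{-qp}+\lambda\sigma^p)=2C\lambda^{q/(q+1)}.$$

We also have $\sqrt{\tau/n}\le\lambda_1+\tau/(n\lambda_1)\le\omega$. Moreover, $\omega\ge n^{-q_1/(2q_1+1)}$ for every $\lambda_1$, so $\sqrt{(\log n)/n}\le C\omega$.

*Part (a).* Insert these bounds in (6).

*Part (b).* At stage $k$, condition on the samples for the later stages, so that $d_j=\widehat{\mathcal D}_j$ is fixed for $j>k$. Apply (5) to every member of $\mathcal M$, with $\tau+\log|\mathcal M|$ in place of $\tau$. With the stated probability, for all $k$,
$$L_k(\hat f_k)\le C\Big\{\omega+\zeta+\sum_{j>k}L_j(\hat f_j)\Big\}.\tag{12}$$
Backward induction and (10) finish the proof.

*Part (c).* We replace conditioning by a union bound over the later rules. The value loss is bounded, so we may assume $\zeta\le1$ and $n\lambda_k\ge1$ for all $k$. Comparison with $f=0$ in (1) gives $\lambda_k\|\hat f_k\|^2\le P_n|\widehat W_k|\le C$. Hence $\|\hat f_k\|\le C\sqrt n$.

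This ball has an $\eta$-net $\mathcal F_k$ in the supremum norm on $\mathcal X_k$, with
$$\log|\mathcal F_k|\le C\sigma_k^{p_k}(\log n)^{p_k+1}.$$
The estimate is known,[20] and we include the argument. By the reproducing property, the $i$th derivative of $f$ in a unit direction is at most
$$\|f\|\sigma^i\{(2i)!/i!\}^{1/2}\le\|f\|(2\sigma)^ii!$$
in absolute value. Cover $\mathcal X_k$ by $C\sigma^p$ disjoint cubes of diameter $1/(4\sigma)$. On each cube, a Taylor polynomial of degree $i-1$ approximates $f$ within $2^{-i}\|f\|$. This is at most $\eta/2$ for $i=\lceil C\log n\rceil$. The resulting piecewise polynomials lie in a ball of radius $C\sqrt n$ in a normed space of dimension $D\le C\sigma^pi^p$. By comparing volumes, that ball has an $\eta/2$-net of size at most $(C\sqrt n/\eta)^D$, as required.

Let $\Theta$ consist of the working models with $(s,m)\in\mathcal M$ and, for $j\ge2$, rules $d_j=\operatorname{sign}(f_j-t_j)$, where $f_j\in\mathcal F_j$ and $t_j\in\{0,3\eta,\dots,3n\eta\}$. The rule $d_1$ plays no role. With probability at least $1-Ke^{-\tau}$, inequality (5) holds for all $k$ and all $\theta\in\Theta$, with $\tau+\log|\Theta|$ in place of $\tau$. The list and the thresholds cost at most $C\sqrt{(\log n)/n}$. Each net costs at most a constant times
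$$\sqrt{\frac{\sigma_j^{p_j}(\log n)^{p_j+1}}{n}}\le\lambda_j^{q_j/(q_j+1)}+\frac{(\log n)^{p_j+1}}{n\lambda_j}.$$

Choose $\theta\in\Theta$ with the thresholds actually used, with $(s,m)$ attaining $\zeta$, and with $\|f_j-\hat f_j\|_\infty\le\eta$. The rules $d_j$ and $\widehat{\mathcal D}_j$ agree wherever $|\hat f_j-t_j|>\eta$. Replacing first the regressions and then the rules gives
$$P_n|\widehat W_k-W_k(\theta)|\le C\Big(\zeta+\sum_{j>k}T_j\Big).$$
Since $L_j$ is Lipschitz in the supremum norm, (3) bounds both $r_j(d_j)$ and $r_j(\widehat{\mathcal D}_j)$ by $L_j(\hat f_j)+C/n$. Thus (12) holds with the additional terms displayed in (c). Backward induction and (10) again finish the proof. $\square$

*The last claim of Remark 2.* Suppose that $t_j=0$ and $|\Delta_j|\ge u>0$ for $j\ge2$. Apply the bounded differences inequality to $P_nI(|f|\le2\eta)$ for every $f\in\mathcal F_j$. Outside a further event of probability at most $Ke^{-\tau}$,
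$$T_j\le P_nI(|f_j|\le2\eta)\le P(|\hat f_j|\le3\eta)+\sqrt{(\tau+\log|\mathcal F_j|)/(2n)}.$$
Since $3\eta\le1/2$, the probability on the right is at most $2L_j(\hat f_j)/u$. Both terms are absorbed by the recursion above. $\square$
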